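\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Cp}{\mathrm{Cap}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Synchronous firing in Integrate-and-Fire networks with gap junctions at weak noise: a capacity law and the exact worst-case error of maximum entropy potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute, to leading exponential order at weak noise, the probability of every spiking pattern in one time bin of a conductance-based Integrate-and-Fire network. The neurons receive constant subthreshold currents and independent white noises. Gap junctions and inhibitory synapses have arbitrary topology and strength. Excitatory synapses must satisfy an explicit smallness condition and have a latency of at least one bin. We prove that a set $S$ of neurons fires, and the others do not, with probability $\exp(-(1+o(1))\Cp(S)/\sigma^2)$, where $\sigma$ is the noise amplitude and $\Cp(S)$ is the capacity of $S$ in the electric circuit formed by gap junctions and leaks. This holds uniformly over all nonempty patterns and all networks of $N$ neurons with bounded parameters, as long as $\sigma^2\log N\to0$. The leading term of every maximum entropy coefficient follows: it is a sum over walks along gap junctions, with a sign that alternates with the order. In the same limit, the best potential of order $m$ gives the log-odds against silence of all patterns with a relative error at most $1/\Ch_m(1+2/\rho)$, where $\Ch_m$ is the Chebyshev polynomial and $\rho$ is the ratio of electric coupling to leak. This bound does not depend on $N$, and large globally coupled networks attain it.
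\end{abstract}

\section{Introduction}

Neighbouring ganglion cells in the retina often fire within the same few milliseconds, and gap junctions are among the known causes \cite{BV}. The usual description of this synchrony is statistical. One cuts time into bins, records which cells fire in each bin, and fits a Gibbs distribution with interactions of low order. The pairwise (Ising) model describes small populations well \cite{Schneidman,Shlens}, but interactions of higher order are needed in other recordings \cite{Ganmor,Ohiorhenuan}. In hippocampal data these interactions were found to alternate in sign with their order \cite{Shimazaki}.

Cofr\'e and Cessac \cite{CC}, following \cite{Cessac}, asked how such a description arises from the dynamics of a conductance-based Integrate-and-Fire network with chemical and electric synapses. They reduced the Gibbs potential to a first passage problem in dimension $N$, which they left unsolved and replaced by a Gaussian approximation. Their discussion leaves several questions open. Which function of the network parameters is each maximum entropy coefficient? Which coefficients are negligible? How far is the potential from an Ising potential? How much of the correlation is due to each type of synapse?

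Partial answers exist in other settings. For discrete time models whose transition probabilities are known, the coefficients can be computed by an algorithm \cite{CC14}. Common input creates interactions of high order in threshold and Integrate-and-Fire models \cite{Amari,Macke,Leen}. Small circuits, some with gap junctions, were explored largely numerically in \cite{Barreiro}. Alternating and shrinking coefficients are the starting point of the homogeneous models of \cite{RDS}. Roudi, Nirenberg and Latham \cite{Roudi} showed that, when spikes are rare, pairwise models score well on entropy criteria almost automatically. Such criteria give little weight to patterns with many spikes. For electrically coupled networks, there is a mean-field theory of synchronization \cite{OBH}. The closest work on the dynamical side is that of Medvedev and Zhuravytska \cite{MZ}, who use large deviations to find the rate and the most likely place of the first exit from rest. We know of no earlier result giving the probabilities of all patterns in an electrically coupled network that keeps firing and resetting.

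Our aim is to answer the questions above for the patterns in one time bin, at leading order in weak noise. We assume constant subthreshold inputs, independent noises, and excitatory synapses that are weak and act after a latency of one bin. There is no smallness condition on gap junctions or on inhibition. The main result, Theorem \ref{Tcap}, is that
\[
-\sigma^2\log\,\mathrm{Prob}[\text{exactly the neurons of $S$ fire}]\;\sim\;\Cp(S),
\]
where $\Cp(S)$ is the electric power needed to hold the neurons of $S$ at threshold. The estimate covers all patterns at once, and $N$ may grow almost exponentially in $1/\sigma^2$.

Three consequences follow in this regime. First, the maximum entropy coefficient of a group $T$ of neurons is $(-1)^{|T|}\sigma^{-2}$ times the total weight of the walks along gap junctions that visit all of $T$ (Theorem \ref{Tcoef}). Second, the worst case, over networks and patterns, of the relative error of the best potential of order $m$ is exactly $1/\Ch_m(1+2/\rho)$ (Theorem \ref{Tcheb}). Under the coupling condition assumed in \cite{CC}, this is at most $1/17$ for the Ising model and $1/99$ with triplets. Third, the exponents of single neurons and pairs determine those of all patterns, although not through the Ising formula (Proposition \ref{Ppairs}).

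Several ingredients are classical. Capacity governs high excursions of Gaussian fields \cite{BDZ,AMS}. Capacities are alternating set functions \cite{Choquet}, and they measure the paths that hit a set \cite{Sznitman}. Chebyshev approximation of $1/x$ is standard in numerical linear algebra \cite{Saad}. The main work here is to prove that the exponent of the Gaussian field survives in the firing network, uniformly in its size. This network is neither Gaussian nor reversible.

Section \ref{Smodel} gives the model and the hypotheses, and Section \ref{Scap} introduces the capacity. Section \ref{Sstat} states the capacity law and derives the Gibbs potential. Section \ref{Scons} treats the consequences for spike train analysis. The proof of the capacity law is in the appendix.

\section{Model definition}\label{Smodel}

\subsection{Spike trains}

The network has $N$ neurons, and $\cT_k$ is the set of spike times of neuron $k$. Fix a bin width $\delta>0$. We set $\omega_k(n)=1$ if $\cT_k$ meets $(n\delta,(n+1)\delta]$, and $\omega_k(n)=0$ otherwise. The vector $\omega(n)$ is a \emph{spiking pattern}. The pattern in which exactly the neurons of $S$ fire is written $\one_S$. Inequalities between vectors are understood coordinate by coordinate.

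\subsection{Membrane potential dynamics}

\subsubsection{Sub-threshold and firing dynamics}

The membrane capacitance is set to $1$. Below the threshold $\theta$,
\begin{equation}\label{model}
dV_k=\Big[-g_{L,k}(V_k-E_L)-\sum_j g_{kj}(t)(V_k-E_j)-\sum_j\bar g_{kj}(V_k-V_j)+i_k\Big]dt+\sigma\,dW_k .
\end{equation}
The $W_k$ are independent standard Brownian motions, the currents $i_k$ are constant, and $g_{L,k}>0$. The gap junction conductances satisfy $\bar g_{kj}=\bar g_{jk}\ge0$ and $\bar g_{kk}=0$. The chemical conductances are
\[
g_{kj}(t)=G_{kj}\sum_{s\in\cT_j,\ s\le t}\alpha_{kj}(t-s),\qquad G_{kj}\ge0,\qquad 0\le\alpha_{kj}(t)\le e^{-t/\tau_s},
\]
with measurable $\alpha_{kj}$. After rescaling $G_{kj}$ and enlarging $\tau_s$, this includes the usual alpha profiles.

When $V_k$ reaches $\theta$ at time $s$, neuron $k$ emits a spike. Its potential is then held at $V_r<\theta$ during the refractory period $[s,s+\tau)$, with $\tau>0$. A neuron that is not refractory is called \emph{active}. There are finitely many spikes in bounded intervals, so the solution is constructed from one spike to the next, for every continuous noise path.

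\subsubsection{Matrix-vector representation}

Let $G_L=\mathrm{diag}(g_{L,k})$, let $(\cL y)_k=\sum_j\bar g_{kj}(y_k-y_j)$, and put
\[
A=G_L+\cL,\qquad R=A^{-1}.
\]
The entries of $R$ are the transfer resistances of the circuit. The vector $v$ of resting potentials solves $(Av)_k=g_{L,k}E_L+i_k$. With $x=V-v$, an active neuron obeys
\begin{equation}\label{xeq}
dx_k=[-(Ax)_k+J_k]\,dt+\sigma\,dW_k,\qquad J_k=\sum_jg_{kj}(t)(E_j-v_k-x_k).
\end{equation}
It fires when $x_k$ reaches $h_k=\theta-v_k$. We also set
\[
r=Ah,\qquad\text{that is,}\qquad r_k=g_{L,k}(\theta-E_L)-i_k .
\]
Thus $r_k$ is the extra current that would bring neuron $k$ to threshold if it were isolated. The \emph{coupling ratio} is the operator norm
\[
\rho=\|G_L^{-1/2}\cL\,G_L^{-1/2}\|.
\]
The condition $\|\cL\|<\min_kg_{L,k}$ used in \cite{CC} implies $\rho<1$. We do not assume it.

\subsubsection{Hypotheses}

The excitatory weight of the synapse $j\to k$ is $w_{kj}=G_{kj}(E_j-v_k)^+$. We call the synapse \emph{inhibitory} if $E_j\le v_k$, in which case $w_{kj}=0$. Put
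\[
\Lambda=\max_kA_{kk}h_k,\qquad d_k=r_k\min(\theta-V_r,\ r_k/A_{kk}).
\]
Throughout the paper we assume the following.

\begin{itemize}
\item[(H1)] \emph{Subthreshold inputs.} $r_k>0$ for every $k$.
\item[(H2)] \emph{Latency of excitation.} If $w_{kj}>0$, then $\alpha_{kj}=0$ on $[0,\delta)$.
\item[(H3)] \emph{Weak excitation.} For all $k$ and $j$,
\[
\Big(1+\frac{\tau_s}{\tau}\Big)\sum_{l}w_{kl}\le\frac{r_k}{2},\qquad \tau_s\sum_lw_{lj}\le\frac{d_j}{8\Lambda}.
\]
\end{itemize}

To state estimates that are uniform in $N$, we say that the network is \emph{of class} $K\ge1$ if
\[
g_{L,k},\ r_k,\ \theta-V_r,\ \tau,\ \tau_s,\ \delta\in[1/K,K],\qquad A_{kk},\ \sum_jG_{kj},\ |E_k-\theta|\le K
\]
for all $k$. Every network satisfying (H1) is of some class $K$.

\subsubsection{Remarks}

\begin{itemize}
\item Equation (\ref{model}) is that of \cite{CC} with constant inputs. There, the reset is postponed to the end of the bin and the noise integral is restarted at each reset. We use the standard reset and make neither modification. In \cite{CC} conductances are updated at the end of the bin, so a spike has no chemical effect within its own bin. Hypothesis (H2) requires this of excitatory synapses only.
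\item The reset potential may lie above or below the resting potentials.
\item The network starts at time $0$ from any state with $V(0)<\theta$ and any spike history compatible with the refractory period. This state may be random, independently of $W$. We denote by $\mu$ any limit point, as $n\to\infty$, of the law of the shifted raster $\omega(n+\cdot)$. Limit points exist by compactness, and every stationary regime gives one. We do not need uniqueness.
\end{itemize}

\subsection{Examples}

If all chemical synapses are inhibitory, or if there are none, (H2) and (H3) hold automatically and $\delta$ is arbitrary.

The \emph{globally coupled network} has $N\ge2$ identical neurons with leak $g_L$, no chemical synapses, and $\bar g_{kj}=\rho g_L/N$ for $k\ne j$, where $\rho>0$. Its coupling ratio is $\rho$, all $h_k$ have a common value $h_0$, and its class can be chosen independently of $N$.

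\section{The capacity of a set of neurons}\label{Scap}

\subsection{Equilibrium potential}

The off-diagonal entries of $A$ are nonpositive, and $A\one\ge\one/K$. Hence
\begin{equation}\label{semigroup}
e^{-tA}\text{ has nonnegative entries},\qquad e^{-tA}\one\le e^{-t/K}\one\qquad(t\ge0).
\end{equation}
The same holds for the principal submatrices of $A$. Integrating in $t$ shows that their inverses, and $R$, have nonnegative entries. From $(AR)_{kk}=1$ we get $R_{kk}\ge1/A_{kk}$. Since $h=Rr$, it follows that $K^{-2}\le h_k\le K^2$.

Hold the neurons of $S$ at threshold and let the others equilibrate, without noise or chemical input. The resulting potential $y^S$ and injected current $\lambda^S$ are defined by
\[
y^S=h\ \text{ on }S,\qquad \lambda^S=Ay^S,\qquad\lambda^S=0\ \text{ outside }S .
\]
The \emph{capacity} of $S$ is the injected power:
\begin{equation}\label{capdef}
\Cp(S)=h\cdot\lambda^S=\lambda^S\cdot R\lambda^S=h_S\cdot(R_{SS})^{-1}h_S,\qquad\Cp(\emptyset)=0.
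\end{equation}
Here subscripts denote restriction to $S$, and the equalities follow from $y^S=R\lambda^S$.

\begin{lemma}\label{Leq}
We have $0\le y^S\le h$, and $r_k\le\lambda^S_k\le\Lambda$ for $k\in S$. In particular $\Cp(S)\ge K^{-3}|S|$.
\end{lemma}

\begin{proof}
Let $S'$ be the complement of $S$. Then
\begin{equation}\label{dirichlet}
A_{S'S'}\,y^S_{S'}=-A_{S'S}\,h_S\ge0,\qquad A_{S'S'}\,(h-y^S)_{S'}=r_{S'}\ge0 ,
\end{equation}
which gives $0\le y^S\le h$. For $k\in S$, the number $\lambda^S_k=A_{kk}h_k-\sum_j\bar g_{kj}y^S_j$ therefore lies between $(Ah)_k=r_k$ and $A_{kk}h_k$.
\end{proof}

\subsection{Walks along gap junctions}

A \emph{walk} is a sequence $\bk=(k_0,\dots,k_n)$, $n\ge0$, in which consecutive neurons share a gap junction. Its weight is
\[
\nu(\bk)=r_{k_0}\,\frac{\bar g_{k_0k_1}\cdots\bar g_{k_{n-1}k_n}}{A_{k_0k_0}\cdots A_{k_nk_n}}\,r_{k_n}>0 .
\]
We also write $\bk$ for the set of neurons visited. For $T\ne\emptyset$, let $\nu_T$ be the total weight of the walks that visit \emph{every} neuron of $T$. The next lemma is a form of the classical representation of capacity by paths.

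\begin{lemma}\label{Lwalk}
For every $S$,
\begin{equation}\label{walk}
\Cp(S)=\sum_{\bk\cap S\ne\emptyset}\nu(\bk)=\sum_{\emptyset\ne T\subset S}(-1)^{|T|+1}\nu_T .
\end{equation}
In particular, $\Cp$ is strictly increasing under inclusion.
\end{lemma}

\begin{proof}
Expand $A^{-1}$ in a Neumann series around the diagonal of $A$. The series converges by strict diagonal dominance, and shows that the total weight of all walks is $r\cdot Rr=r\cdot h$. In the same way, and by (\ref{dirichlet}), the walks that avoid $S$ have weight
\[
r_{S'}\cdot(A_{S'S'})^{-1}r_{S'}=r\cdot(h-y^S)=r\cdot h-h\cdot\lambda^S .
\]
Subtracting gives the first equality. The second is inclusion-exclusion. Monotonicity is strict because the walk $(k)$ has positive weight.
\end{proof}

\section{Spike pattern statistics and Gibbs distribution}\label{Sstat}

\subsection{The capacity law}

\begin{theorem}\label{Tcap}
Fix $K\ge1$, $\eta\in(0,1)$ and an integer $D\ge0$. There are $c,\sigma_0>0$, depending only on $K,\eta,D$, with the following property. For every network of class $K$ satisfying (H1)--(H3), every $\sigma\le\sigma_0$ and every set $S$ of neurons,
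\begin{align}
\mu\big[\omega_k(0)=1\ \text{for all }k\in S\big]&\le\exp\Big(-(1-\eta)\frac{\Cp(S)}{\sigma^2}+Ne^{-c/\sigma^2}\Big),\label{upper}\\
\mu\big[\omega(0)=\one_S,\ \omega(-1)=\dots=\omega(-D)=0\big]&\ge\exp\Big(-(1+\eta)\frac{\Cp(S)}{\sigma^2}-Ne^{-c/\sigma^2}\Big).\label{lower}
\end{align}
\end{theorem}

The second event is contained in the first, so both bounds apply to every event between them.

Here is the idea of the proof. Without thresholds, $x$ would have a stationary density proportional to $\exp(-x\cdot Ax/\sigma^2)$. The cheapest configuration with all of $S$ at threshold is then $y^S$, at cost $\Cp(S)/\sigma^2$. One has to show that the firing network cannot do better by using earlier spikes, refractory periods, or different firing times within the bin. We construct a cost function that controls each coordinate separately, so that freezing some neurons does no harm. Each reset lowers this function by a definite amount, which pays for all the excitation that the spike later delivers. For the lower bound, we steer the network to $y^S$ and use (H1) to keep the other neurons silent.

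\subsection{The Gibbs potential}

Let $\cU$ be any set of recorded neurons, and fix $D\ge0$. For $S\subset\cU$, define
\[
p(S)=\mu\big[\omega_\cU(0)=\one_S\ \big|\ \omega_\cU(-1)=\dots=\omega_\cU(-D)=0\big],\qquad E(S)=\log\frac{p(\emptyset)}{p(S)} .
\]
We call $E(S)$ the \emph{energy} of the pattern. For small $\sigma$ all $p(S)$ are positive, and there is a unique expansion
\begin{equation}\label{beta}
-E(S)=\sum_{\emptyset\ne T\subset S}\beta_T,\qquad\beta_T=-\sum_{S\subset T}(-1)^{|T\setminus S|}E(S).
\end{equation}
Thus $\beta_T$ is the coefficient of the monomial $\prod_{k\in T}\omega_k(0)$ in the potential $\log p$. For $D=0$ these are the usual maximum entropy coefficients of the patterns. For $D\ge1$ they are the instantaneous coefficients of the potential with memory depth $D$, in the expansion used in \cite{CC}, since all other monomials vanish on a silent past.

By the \emph{weak noise limit} we mean any sequence of networks of a fixed class $K$, satisfying (H1)--(H3), along which
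\[
\sigma\to0\qquad\text{and}\qquad\sigma^2\log N\to0 .
\]
A fixed network with $\sigma\to0$ is a special case. In this limit $Ne^{-c/\sigma^2}\to0$ for every $c>0$. The probability of the conditioning event cancels in $E(S)$, so Theorem \ref{Tcap} and Lemma \ref{Leq} give
\begin{equation}\label{uniform}
\max_{\emptyset\ne S\subset\cU}\Big|\frac{\sigma^2E(S)}{\Cp(S)}-1\Big|\longrightarrow0 .
\end{equation}

\begin{theorem}\label{Tcoef}
In the weak noise limit,
\[
\sigma^2\beta_T-(-1)^{|T|}\nu_T\longrightarrow0,
\]
uniformly over nonempty sets $T\subset\cU$ of bounded size. Moreover:
\begin{enumerate}
\item[(i)] $\nu_T>0$ if and only if $T$ lies in one connected component of the gap junction graph. For a fixed network and such $T$, the sign of $\beta_T$ is $(-1)^{|T|}$ when $\sigma$ is small.
\item[(ii)] If $T\subset T'$, then $\nu_{T'}\le\nu_T$.
\item[(iii)] If every walk visiting all of $T$ has at least $n$ steps, then $\nu_T\le C(n+1)q^n$. Here $C$ depends only on $K$, and $q=\max_k\big(1-\frac{r_k}{A_{kk}h_k}\big)\le1-K^{-4}$.
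\end{enumerate}
\end{theorem}

\begin{proof}
Insert (\ref{uniform}) in (\ref{beta}) and use (\ref{walk}), together with $\Cp(S)\le K^5|S|$. This gives the limit. Items (i) and (ii) follow from the definition of $\nu_T$.

For (iii), put $\Pi_{kj}=\bar g_{kj}/A_{kk}$ and $\tilde r_k=r_k/A_{kk}$. Then $\Pi h=h-\tilde r\le qh$ and $\tilde r\le h$. Fix $k\in T$. The walks with $l$ steps that are at $k$ after $i$ steps have total weight
\[
A_{kk}(\Pi^i\tilde r)_k(\Pi^{l-i}\tilde r)_k\le A_{kk}h_k^2q^l .
\]
Sum over $0\le i\le l$ and $l\ge n$.
\end{proof}

\subsection{Remarks}

\begin{itemize}
\item The limit does not involve the chemical synapses, the reset, the refractory period or the bin width, as long as (H2) and (H3) hold. Nor does it depend on which other neurons are recorded. Unrecorded neurons enter only as places that the walks may visit.
\item By (\ref{walk}), the limiting potential is, up to an additive constant,
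\[
\frac1{\sigma^2}\sum_{\bk}\nu(\bk)\prod_{k\in\bk\cap\cU}\big(1-\omega_k(0)\big).
\]
It is a positive combination of ``simultaneous silence'' terms. A term of this form was introduced in \cite{Shimazaki} to fit data. Theorem \ref{Tcoef} provides one mechanism that produces such terms; we do not claim that it is the mechanism at work in those recordings.
\end{itemize}

\section{Consequences}\label{Scons}

\subsection{Correlations structure}

For a fixed network, let $p_T=\sum_{S\supset T}p(S)$ be the probability that all neurons of $T$ fire. By (\ref{uniform}) and Lemma \ref{Lwalk}, $-\sigma^2\log p_T\to\Cp(T)$. Hence
\[
\sigma^2\log\frac{p_{\{j,k\}}}{p_{\{j\}}\,p_{\{k\}}}\longrightarrow\nu_{\{j,k\}} .
\]
A Generalized Linear Model with memory depth $D$ on these bins takes the neurons to be independent given the past. After a silent past, this is wrong by an exponentially large factor exactly when $j$ and $k$ are joined by a chain of gap junctions. This quantifies the failure of conditional independence pointed out in \cite{CC}.

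The pairs also determine the rest of the leading order statistics.

\begin{proposition}\label{Ppairs}
Put $t_k=1/\Cp(\{k\})$, $t_{jk}=1/\Cp(\{j,k\})$ and $\hat R_{jk}=R_{jk}/(h_jh_k)$. Then
\[
\hat R_{kk}=t_k,\qquad\hat R_{jk}=t_{jk}-\sqrt{(t_j-t_{jk})(t_k-t_{jk})},\qquad\Cp(S)=\one\cdot(\hat R_{SS})^{-1}\one .
\]
If all neurons are recorded, the gap junction graph is recovered from $(\hat R^{-1})_{jk}=-h_jh_k\bar g_{jk}$, $j\ne k$.
\end{proposition}

\begin{proof}
All claims but the formula for $\hat R_{jk}$ follow from (\ref{capdef}) and $R^{-1}=A$. Let $S=\{j,k\}$ and $a_l=h_l\lambda^S_l/\Cp(S)$. Then $a_j,a_k>0$ and $a_j+a_k=1$. The equations $R\lambda^S=h$ on $S$ read
\[
a_j(t_j-t_{jk})=a_k(t_{jk}-\hat R_{jk}),\qquad a_k(t_k-t_{jk})=a_j(t_{jk}-\hat R_{jk}).
\]
The left sides are positive by Lemma \ref{Lwalk}. Multiply the two equations and take the square root.
\end{proof}

\subsection{Maximum entropy models}

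\subsubsection{The best potential of a given order}

A Gibbs distribution \emph{of order $m$} has the form $\pi(S)\propto e^{-P(S)}$, where $P$ is a polynomial of degree at most $m$ in the variables $\omega_k$, and $P(\emptyset)=0$. The Ising model is the case $m=2$. We test such a model on every pattern, however rare, by setting
\[
\err_m(E)=\min_P\ \max_{\emptyset\ne S\subset\cU}\frac{|P(S)-E(S)|}{E(S)} .
\]
Let $\Ch_m$ be the Chebyshev polynomial, defined by $\Ch_m(\cos u)=\cos mu$.

\begin{theorem}\label{Tcheb}
Fix $m\ge1$ and $\rho>0$. In the weak noise limit, for networks of coupling ratio at most $\rho$ and any recorded sets,
\[
\limsup\ \err_m(E)\le\frac1{\Ch_m(1+2/\rho)} .
\]
For fully recorded globally coupled networks of ratio $\rho$ with $N\to\infty$, the error $\err_m(E)$ converges to this bound in the weak noise limit.
\end{theorem}

\begin{proof}
The choice $P=0$ has error $1$, so (\ref{uniform}) gives $\err_m(E)-\err_m(\Cp)\to0$. It suffices to study $\err_m(\Cp)$. Write $\epsilon_m=1/\Ch_m(1+2/\rho)$.

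\emph{Upper bound.} Put $M=G_L^{1/2}RG_L^{1/2}$ and $b=G_L^{1/2}h$, so that $\Cp(S)=b_S\cdot(M_{SS})^{-1}b_S$. The spectrum of $M$ lies in $I=[1/(1+\rho),1]$, and so does that of every $M_{SS}$. Define a polynomial $Q$ of degree $m-1$ by
\[
1-uQ(u)=\epsilon_m\,\Ch_m\Big(\frac{2+\rho-2(1+\rho)u}{\rho}\Big).
\]
This is possible because the right side equals $1$ at $u=0$. On $I$ the argument of $\Ch_m$ lies in $[-1,1]$, so $|Q(u)-1/u|\le\epsilon_m/u$. By the spectral theorem, $P(S)=b_S\cdot Q(M_{SS})b_S$ satisfies $|P(S)-\Cp(S)|\le\epsilon_m\Cp(S)$. For $\omega=\one_S$,
\[
b_S\cdot(M_{SS})^lb_S=\sum_{k_0,\dots,k_l}b_{k_0}M_{k_0k_1}\cdots M_{k_{l-1}k_l}b_{k_l}\ \omega_{k_0}\cdots\omega_{k_l},
\]
so $P$ has degree at most $m$.

\emph{Lower bound.} In the globally coupled network, $(1+\rho)M=\mathrm{Id}+\frac\rho N\one\one^{\top}$. Therefore
\begin{equation}\label{global}
\Cp(S)=Ng_Lh_0^2\,\frac{(1+\rho)u}{1+\rho u},\qquad u=\frac{|S|}N .
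\end{equation}
Suppose that $P$ has relative error $\epsilon$. Averaging over permutations of the neurons, as in \cite{MP}, does not increase the error. It turns $P$ into a polynomial in $u$ of degree at most $m$ that vanishes at $0$. Then $f=1-P/\Cp$ is a polynomial in $u$ of degree at most $m$, with $f(-1/\rho)=1$ and $|f(i/N)|\le\epsilon$ for $1\le i\le N$.

Let $\|f\|$ be the maximum of $|f|$ on $[0,1]$. The classical inequalities of Markov and Chebyshev \cite{Rivlin} state that $\|f'\|\le2m^2\|f\|$ and $|f(-1/\rho)|\le\Ch_m(1+2/\rho)\|f\|$. Every point of $[0,1]$ is within $1/N$ of some $i/N$ with $1\le i\le N$. Hence
\[
\epsilon\ge(1-2m^2/N)\|f\|\ge(1-2m^2/N)\,\epsilon_m\qquad(N>2m^2).\qedhere
\]
\end{proof}

For the Ising model the bound is $\rho^2/(\rho^2+8\rho+8)$. The Ising potential built in the proof is ferromagnetic, with couplings proportional to $g_{L,j}h_j\,R_{jk}\,g_{L,k}h_k$. For $\rho\le1$, the bounds at orders $2$, $3$ and $4$ are at most $1/17$, $1/99$ and $1/577$. For large $\rho$ and small $\epsilon$, the order needed in the worst case to reach error $\epsilon$ is about $\frac12\sqrt\rho\,\log(2/\epsilon)$. It is set by the coupling ratio and does not grow with the population. These are errors on energies; they still allow exponentially large errors on probabilities.

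\subsubsection{The model obtained by matching moments}

In practice one uses the distribution $\pi^{(m)}$ of maximal entropy whose moments of order at most $m$ are the $p_T$. It need not be the best model in the sense of Theorem \ref{Tcheb}. Let
\[
C_m(S)=\sum_{T\subset S,\ 1\le|T|\le m}(-1)^{|T|+1}\nu_T
\]
be the truncation of (\ref{walk}). For $n\ge1$ we have $\sum_{l=1}^m(-1)^{l+1}\binom nl=1-(-1)^m\binom{n-1}m$. Therefore
\begin{equation}\label{bonf}
C_m(S)-\Cp(S)=(-1)^{m+1}\sum_{\bk\cap S\ne\emptyset}\nu(\bk)\binom{|\bk\cap S|-1}{m}.
\end{equation}

\begin{proposition}\label{Pfit}
Fix the network, and suppose that
\begin{equation}\label{stable}
C_m(S)>\Cp(T)\quad\text{whenever }T\subset S\subset\cU\text{ and }|T|\le m<|S| .
\end{equation}
This always holds if $m$ is odd. Then $-\sigma^2\log\pi^{(m)}(S)\to C_m(S)$ for every $S\subset\cU$ as $\sigma\to0$.
\end{proposition}

\begin{proof}
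For odd $m$, (\ref{stable}) follows from (\ref{bonf}) and the strict monotonicity of $\Cp$.

A distribution $\pi$ of order $m$ is freely parametrized by the ratios $u_T=\pi(T)/\pi(\emptyset)$, $1\le|T|\le m$. For larger $S$, $\log u_S$ is a fixed linear combination of the $\log u_T$. Consider the box $p_T/2\le u_T\le2p_T$. Now $C_m$ is the polynomial of degree at most $m$ that agrees with $\Cp$ on sets of size at most $m$. So $-\sigma^2\log u_S\to C_m(S)$ for every $S$, uniformly on the box.

By (\ref{stable}) and strict monotonicity, $\pi(\emptyset)\to1$ and the moments of $\pi$ satisfy $\pi_T(u)=u_T(1+o(1))$, uniformly on the box. For small $\sigma$, the continuous map $(u_T)\mapsto(p_Tu_T/\pi_T(u))$ therefore sends the box into itself. Brouwer's theorem gives a fixed point, at which $\pi_T=p_T$. A Gibbs distribution of order $m$ with these moments is the unique maximizer of the entropy, so it is $\pi^{(m)}$.
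\end{proof}

Let $S$ contain more than $m$ neurons of one gap junction component. By (\ref{bonf}), a fit of odd order underestimates $p(S)$ by an exponentially large factor. Under (\ref{stable}), a fit of even order overestimates it.

Condition (\ref{stable}) cannot be dropped for the Ising fit. Take the fully recorded globally coupled network with $N\ge3$, and index sets by their size. From (\ref{global}),
\[
C_2(n)-\Cp(2)=(n-2)\Big(1-\frac{(n+1)\rho}{N+2\rho}\Big)\Cp(1),
\]
so (\ref{stable}) holds exactly when $\rho<N/(N-1)$. Suppose that $\rho>N/(N-1)$. By symmetry, $f(n)=-\sigma^2\log(\pi^{(2)}(S)/\pi^{(2)}(\emptyset))$ is a quadratic function of $n=|S|$. The moment conditions give $f(1)\to\Cp(1)$ and $\min_{n\ge2}f(n)\to\Cp(2)<2\Cp(1)$. So $f$ is concave for small $\sigma$, and this minimum is at $2$ or at $N$. If $f(2)\to\Cp(2)$ along a subsequence, then $f(N)\to C_2(N)<\Cp(2)$, which is impossible. Hence $f(N)\to\Cp(2)$: the fitted Ising model gives the firing of the whole network the same exponent as the firing of one pair. A spurious highly active state of pairwise fits was observed on data in \cite{Rostami}.

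\section{Conclusion}

At weak noise and under (H1)--(H3), the patterns of a conductance-based Integrate-and-Fire network are governed by its passive electric circuit. The energy of a pattern is a capacity. Within a gap junction component, interactions of every order are present and their signs alternate. Yet a potential of low order gives all energies with a relative error controlled by the coupling ratio alone.

The scope is limited in three ways. We obtain exponents and not prefactors, so an interaction with $\nu_T=0$ is only shown to be $o(\sigma^{-2})$. We treat one bin, possibly after a silent past, and do not compute the interactions between different bins that are emphasized in \cite{CC}. Finally, we exclude shared noise, time-dependent stimuli, strong or fast excitation, and the transmission of the spike waveform through gap junctions. Each of these may change the exponent.

\section{Appendix: Proof of the capacity law}

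\subsection{Notations}

Put $\gamma=1/K$. The letters $C,C_0,C'$ denote constants depending only on $K$, and $C$ may change from line to line. We write $x^-=\max(-x,0)$.

The spikes of a neuron are at least $\tau$ apart, so $\sum_{s\in\cT_j,\,s\le t}e^{-(t-s)/\tau_s}\le1+\tau_s/\tau$. Hence $g_k(t)=\sum_jg_{kj}(t)\le C$. With (H3), this gives
\begin{equation}\label{Jbound}
J_k\le J_k^{ex}+Cx_k^-,\qquad J_k^{ex}(t):=\sum_j\sum_{s\in\cT_j,\,s\le t}w_{kj}\alpha_{kj}(t-s)\le\frac{r_k}2 .
\end{equation}
At all times $x\le h$.

It suffices to treat a deterministic initial state, and to prove (\ref{upper}) for the upper limit and (\ref{lower}) for the lower limit as the bin moves to $+\infty$. The bounds do not depend on the initial state, so Fatou's lemma extends them to random states, and hence to $\mu$.

\subsection{A smooth cost function}

Fix $0<a\le1/(4K^2)$ and set $\varepsilon=2\sigma^2/(\gamma a)$. We take $\sigma$ so small that $\varepsilon\le1$ and $K^3e^{-a/\varepsilon}\le1/K$. Note that $\Lambda\le K^3$. For $z\in\mathbb R^N$, define
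\[
U(z)=\max_{\lambda\ge0}\Big\{2\lambda\cdot(z-a\one)-\lambda\cdot R\lambda+2\varepsilon\sum_k\lambda_k\Big(1+\log\frac\Lambda{\lambda_k}\Big)\Big\}.
\]
This is a smoothed version of $\min\{y\cdot Ay:y\ge z\}$, the quasipotential \cite{FW} for exceeding $z$ in the absence of thresholds.

The expression in braces is strictly concave, tends to $-\infty$ at infinity, and has slope $+\infty$ at $\lambda_k=0$. So the maximizer $\lambda=\lambda(z)$ is unique and positive, and it solves
\begin{equation}\label{foc}
z_k=y_k+a-\varepsilon\ell_k,\qquad y=R\lambda\ge0,\qquad\ell_k=\log(\Lambda/\lambda_k).
\end{equation}
The Jacobian $\partial z/\partial\lambda=R+\varepsilon\,\mathrm{diag}(1/\lambda_k)$ is positive definite, so $\lambda(z)$ is smooth. Its inverse is at most $\mathrm{diag}(\lambda_k)/\varepsilon$ as a quadratic form. Therefore
\begin{equation}\label{deriv}
U=\lambda\cdot y+2\varepsilon\sum_k\lambda_k,\qquad\partial_kU=2\lambda_k,\qquad\partial_k^2U\le\frac{2\lambda_k}\varepsilon .
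\end{equation}

\begin{lemma}\label{LU}
For every $z\le h$ and every $k$:
\begin{enumerate}
\item[(i)] $\lambda_k<\Lambda$, and $0\le U(z)\le C\sum_j\lambda_j$;
\item[(ii)] $(Az)_k\ge\lambda_k+\gamma a-K\varepsilon\ell_k$, and $z_k^-\le\varepsilon\ell_k$;
\item[(iii)] if $z_k=h_k$, then lowering $z_k$ by $\theta-V_r$ lowers $U$ by at least $d_k/2$;
\item[(iv)] if $z=h$ on $S$, then $U(z)\ge(1-2K^2a)\Cp(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\lambda_k\ge\Lambda$, then (\ref{foc}) gives $z_k>y_k\ge R_{kk}\Lambda\ge h_k$, which is excluded. So $\ell_k>0$ for all $k$.

Next we show that $y\le h$. Suppose that $y-h$ has a positive maximum at $k$. Then $\lambda_k-r_k=(A(y-h))_k>0$. But (\ref{foc}) gives $\varepsilon\ell_k>a$, so $\lambda_k<\Lambda e^{-a/\varepsilon}\le r_k$, a contradiction. The bound on $U$ now follows from (\ref{deriv}).

(ii) Applying $A$ to (\ref{foc}) gives
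\[
(Az)_k=\lambda_k+ag_{L,k}-\varepsilon A_{kk}\ell_k+\varepsilon\sum_j\bar g_{kj}\ell_j ,
\]
and the last sum is nonnegative. Also $z_k\ge-\varepsilon\ell_k$, since $y_k\ge0$.

(iii) For any $z\le h$, the inequalities $y\le h$ and $y_k\ge z_k-a$ give
\[
\lambda_k=r_k-(A(h-y))_k\ge r_k-A_{kk}(h_k-y_k)\ge r_k-A_{kk}(h_k-z_k+a).
\]
Let $m_k=\min(\theta-V_r,r_k/A_{kk})\ge K^{-2}$. Since $\partial_kU=2\lambda_k>0$, the decrease of $U$ is at least
\[
2\int_0^{m_k}\big(r_k-A_{kk}(s+a)\big)\,ds\ge r_km_k-2ar_k\ge\frac{r_km_k}2=\frac{d_k}2 .
\]

(iv) Use $\lambda^S$ as a trial vector in the definition of $U$. The last term is nonnegative by Lemma \ref{Leq}. So $U(z)\ge\Cp(S)-2a\sum_k\lambda_k^S$, and $\sum_k\lambda^S_k\le K^2\Cp(S)$.
\end{proof}

\subsection{The upper bound}

Let the bin be $(t_0,t_0+\delta]$. We follow a modified potential $z(t)$ up to time $t_0+\delta$. Set $z_k(t)=x_k(t)$ until the first spike of $k$ in the bin, and $z_k(t)=h_k$ from then on. Thus $x\le z\le h$, and $z$ is continuous during the bin. Call $k$ \emph{moving} if it is active and has not yet fired in the bin. The other coordinates of $z$ are constant. Define
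\[
B(t)=\sum_j\frac{d_j}2\sum_{s\in\cT_j,\ s\le\min(t,t_0)}e^{-(t-s)/\tau_s},\qquad\Phi=U(z)+B,\qquad F=e^{\Phi/\sigma^2}.
\]
By Lemma \ref{LU}(iii), $\Phi$ does not increase at the spikes up to time $t_0$. It has no jumps during the bin. Both $\Phi$ and $\nabla U$ are bounded for a given network, so the stochastic integrals below are martingales.

By It\^o's formula, the drift of $F$ between jumps is $F\Psi/\sigma^2$, where
\[
\Psi=\sum_{k\ \mathrm{moving}}\Big(2\lambda_k\big[-(Ax)_k+J_k\big]+2\lambda_k^2+\frac{\sigma^2}2\partial_k^2U\Big)-\frac B{\tau_s}.
\]
If $k$ is moving, then $z_k=x_k$ and $z\ge x$, so $(Ax)_k\ge(Az)_k$. By (\ref{Jbound}) and Lemma \ref{LU}(ii),
\[
-(Ax)_k+J_k\le-\lambda_k-\gamma a+J_k^{ex}+C_0\varepsilon\ell_k .
\]
The terms in $\lambda_k^2$ cancel. Since $\sigma^2/\varepsilon=\gamma a/2$, the $k$-th term of $\Psi$ is at most
\[
2\Lambda J_k^{ex}-\gamma a\lambda_k+\Lambda e^{-\ell_k}\Big(2C_0\varepsilon\ell_k-\frac{\gamma a}2\Big).
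\]
The last term is positive only if $\ell_k>c_1/\sigma^2$, where $c_1=\gamma^2a^2/(8C_0)$. For small $\sigma$ it is therefore at most $\chi=e^{-c_1/(2\sigma^2)}$.

By (H2), spikes in the bin do not contribute to $J^{ex}$ up to time $t_0+\delta$. The second inequality of (H3) then gives $2\Lambda\sum_kJ_k^{ex}\le B/(2\tau_s)$. We obtain
\begin{equation}\label{Psi}
\Psi\le-\gamma a\sum_{k\ \mathrm{moving}}\lambda_k-\frac B{2\tau_s}+N\chi .
\end{equation}

\emph{Before the bin.} A neuron $k$ that is not moving is refractory. It contributes at least $\frac12d_ke^{-\tau/\tau_s}\ge1/C$ to $B$, while $\lambda_k<\Lambda$. By Lemma \ref{LU}(i),
\[
\Phi\le C\Big(\sum_{k\ \mathrm{moving}}\lambda_k+B\Big).
\]
So (\ref{Psi}) gives $\Psi\le-\kappa\Phi+N\chi$, with $\kappa>0$ depending only on $K$ and $a$. Put $F_*=\exp(N\chi/(\kappa\sigma^2))$. The drift of $F$ is at most $\kappa F\log(F_*/F)\le\kappa(F_*-F)$. Hence $e^{\kappa t}(F(t)-F_*)$ is a supermartingale on $[0,t_0]$, and
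\[
\mathbb E\,F(t_0)\le F_*+e^{-\kappa t_0}F(0).
\]

\emph{During the bin.} By (\ref{Psi}), $\Psi\le N\chi$. So $\mathbb E\,F(t_0+\delta)\le e^{\delta N\chi/\sigma^2}\,\mathbb E\,F(t_0)$.

If all neurons of $S$ fire in the bin, then $z(t_0+\delta)=h$ on $S$. By Lemma \ref{LU}(iv) and Markov's inequality, the upper limit of the probability of this event as $t_0\to\infty$ is at most
\[
\exp\Big(-(1-2K^2a)\frac{\Cp(S)}{\sigma^2}+\Big(\delta+\frac1\kappa\Big)\frac{N\chi}{\sigma^2}\Big).
\]
Taking $a=\eta/(4K^2)$ and $\sigma$ small proves (\ref{upper}).

\subsection{The lower bound}

Shift time so that the bin is $(0,\delta]$ and the network starts at $-t_0$, with $t_0\to\infty$. We choose a small $a>0$, then a large $T$ and a small $\zeta\in(0,1)$, all depending only on $K,\eta,D$.

\subsubsection{A likely set of noise paths}

Let $u(t)\ge0$ be a bounded deterministic current, and define $Z$ by
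\[
dZ=-Z\,dt+\sigma\,dW-u\,dt,\qquad Z(-t_0)=0 .
\]
Let $\cE$ be the event that
\[
|Z_k(t)|\le\zeta(t):=\zeta\,e^{\gamma(-T-t)^+/2}\qquad\text{for all }k\text{ and all }t\in[-t_0,\delta].
\]
Thus $\zeta(t)=\zeta$ for $t\ge-T$, and the constraint loosens in the remote past.

When $u=0$, the $Z_k$ are independent Ornstein--Uhlenbeck processes. On any unit interval, the maximum of $|Z_k|$ exceeds a level $s$ with probability at most $Ce^{-s^2/(C\sigma^2)}$. Sum over unit intervals and use independence in $k$. For small $\sigma$, the probability of $\cE$ is then at least $\exp(-Ne^{-c/\sigma^2})$, uniformly in $t_0$.

For $u=0$ the event is also symmetric under $W\to-W$. The stochastic integral in the Cameron--Martin density therefore has conditional mean zero on it. By Jensen's inequality, for general $u$,
\begin{equation}\label{CM}
\mathbb P[\cE]\ge\exp\Big(-\frac1{2\sigma^2}\int|u(t)|^2dt-Ne^{-c/\sigma^2}\Big).
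\end{equation}

The rest of the argument is deterministic and takes place on $\cE$. Put $\xi=x-Z$. While $k$ is active, $\xi_k$ is absolutely continuous, and by (\ref{xeq}),
\begin{equation}\label{xi}
\dot\xi_k=-(Ax)_k+J_k+u_k+Z_k .
\end{equation}

\subsubsection{The potentials are bounded}

Let
\[
f(t)=K+C\zeta(t)+|x(-t_0)|_\infty\,e^{-\gamma(t+t_0)},\qquad C=2K(2K+1).
\]
We claim that $\xi_k>-f$ for all $k$ at all times. This is true initially. A refractory neuron has $x_k=h_k-(\theta-V_r)\ge-K$, so that $\xi_k+f\ge\zeta$. Hence, at a first time of failure, $\xi_k=-f$ for a neuron $k$ that was active just before.

At that time $x_k<-K\le E_j-v_k$ for all $j$, so $J_k\ge0$ nearby. Since $\xi_k$ is the smallest coordinate of $\xi$,
\[
-(Ax)_k=-(A\xi)_k-(AZ)_k\ge\gamma f-2K\zeta(t).
\]
By the choice of $f$, we have $\gamma f+\dot f-(2K+1)\zeta(t)\ge\gamma K$. So (\ref{xi}) shows that $\xi_k+f$ is increasing just before it reaches $0$ from above. This is a contradiction, and the claim follows.

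For $t_0$ large, $x$ is thus bounded on $[-T,\delta]$ by a constant depending only on $K$. On this interval,
\begin{equation}\label{bounded}
|x_k|\le C,\qquad|J_k|\le Cg_k(t),\qquad|(Ax)_k|+|J_k|+|Z_k|\le C'.
\end{equation}
The constants do not depend on $a$, $T$, $\zeta$ or $u$. We can therefore choose
\begin{equation}\label{control}
u(t)=\begin{cases}2(1-a)\,e^{tA}\lambda^S,&-T/2<t\le0,\\ (C'+1)\,\one_S,&0<t\le3aK^2,\\ 0,&\text{otherwise},\end{cases}
\end{equation}
where $3aK^2\le1/K\le\delta$. This current is nonnegative by (\ref{semigroup}) and Lemma \ref{Leq}. Since $2\int_{-\infty}^0e^{2tA}dt=R$,
\begin{equation}\label{cost}
\frac12\int|u|^2dt\le\lambda^S\cdot R\lambda^S+Ca|S|\le(1+Ca)\Cp(S).
\end{equation}
We fix $a$ so that $Ca\le\eta$. It remains to show that $\cE$ forces the event in (\ref{lower}).

\subsubsection{A neuron that is not driven does not fire}

Let $\vartheta=1/(4K^2)$, and assume that $2\zeta<\vartheta$. Say that neuron $k$ is \emph{in the layer} if $x_k\ge h_k-\vartheta$. Such a neuron is active, and $x_k>0$. Since $x\le h$,
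\[
-(Ax)_k=-r_k+(A(h-x))_k\le-r_k+A_{kk}\vartheta\le-\tfrac34r_k .
\]
Also $J_k\le r_k/2$ by (\ref{Jbound}), and $Z_k\le r_k/8$ for $t\ge-T$. Hence
\begin{equation}\label{layer}
\dot\xi_k\le-\frac1{8K}\qquad\text{if $t\ge-T$, $u_k=0$ and $k$ is in the layer,}
\end{equation}
whatever the other neurons do. During such a stay in the layer, $x_k=\xi_k+Z_k$ rises by at most $2\zeta<\vartheta$. This proves the following rule.

\begin{itemize}
\item[(R)] If $-T\le t_1<t_2\le\delta$, $x_k(t_1)<h_k-2\zeta$, and $u_k=0$ on $(t_1,t_2]$, then $k$ does not fire in $(t_1,t_2]$.
\end{itemize}

Take $T\ge\max(18K,2DK)$. By (\ref{layer}), no neuron stays in the layer throughout $[-T,-T+8K]$. Once it has left the layer, by a reset or otherwise, (R) applies. So there is no spike in $(-T+8K,-T/2]$, and all neurons are active at time $-T+9K$.

\subsubsection{The network follows the equilibrium potential}

For $t\le0$, let $Y(t)=(1-a)e^{tA}y^S$. Since $Ah\ge0$, we have $e^{tA}h\le h$, and so $0\le Y\le(1-a)h$. From time $-T+9K$ until the next spike or time $0$, the difference $\Delta=\xi-Y$ satisfies
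\[
\dot\Delta=-A\Delta+(Z-AZ)+J+(u-2AY).
\]
We bound the three forcing terms in the maximum norm. The first is at most $C\zeta$. The second is at most $Ce^{-\gamma(t+T)}$, by (\ref{bounded}) and the absence of recent spikes. The third vanishes for $t>-T/2$, and is at most $Ce^{-\gamma T/2}$ before. Also $|\Delta(-T+9K)|_\infty\le C$. By (\ref{semigroup}) and variation of constants,
\[
|x(t)-Y(t)|_\infty\le C\big(\zeta+e^{-\gamma T/4}\big)
\]
for $t\ge-T/2$, until the next spike or time $0$.

Choose $T$ large and $\zeta$ small so that this bound and $2\zeta$ are both less than $a/(2K^2)$. Then $x_k\le h_k-a/(2K^2)$ for every $k$ over this period. So no spike occurs up to time $0$, and the $D$ bins before time $0$ are silent. At time $0$ all neurons are active, and
\[
x_k(0)<h_k-2\zeta\quad\text{for all }k,\qquad x_k(0)\ge h_k-2aK^2\quad\text{for }k\in S .
\]

\subsubsection{Exactly the neurons of $S$ fire}

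Let $k\in S$. By (\ref{xi}), (\ref{bounded}) and (\ref{control}), $\dot\xi_k\ge1$ on $(0,3aK^2]$ until $k$ fires. If it did not fire in this interval, we would have $x_k(3aK^2)\ge h_k+aK^2-2\zeta>h_k$, which is impossible. So $k$ fires in the bin.

If $k\notin S$, then $u_k=0$ on $(0,\delta]$, and $k$ does not fire by (R).

Thus $\cE$ forces the event in (\ref{lower}) when $t_0$ is large. Together with (\ref{CM}) and (\ref{cost}), this proves (\ref{lower}) and completes the proof of Theorem \ref{Tcap}. \qed

\end{document}
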